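# Sequential Ignorability with Continuous Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When actions are continuous, a non-randomized treatment strategy is singular with respect to the observational regime. Positivity, in the sense of absolute continuity, then fails, and $G$-computation is usually rescued by assuming that responses vary continuously with the dose. We show that both assumptions can be replaced by *transversality*, a checkable property of the family of strategies under study. Suppose, for example, that each dose is a function of the patient's history plus a linear term in $d$ new continuous measurements. If $d\ge2$ then, for almost every choice of the linear coefficients, $G$-computation is valid simultaneously for all functions of the history. If $d\le1$ this can fail for every choice. When $d=2$ and the observational dose densities are known, the best strategy in a parametric class can be learned from $N$ patients with regret, averaged over the coefficients, of order $N^{-1/4}$ up to logarithms. This rate is minimax optimal, holds for any fixed number of stages, and needs no continuity or Markov assumption.

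## 1 Introduction

A patient on long-term medication is seen repeatedly, and at each visit the dose is adjusted in the light of the record so far. A protocol for making these adjustments is a dynamic strategy. We would like to use the records of past patients, who were treated in some other way, to compare such strategies and find a good one (Murphy 2003). In the absence of confounding, the standard tool is $G$-computation (Robins 1986).

Dawid and Constantinou (2014), following Dawid and Didelez (2010), justify $G$-computation for general variables under two conditions. The first is simple stability, or sequential ignorability. The second is positivity: every event that is null in the observational regime must be null under the strategy. They point out that positivity is untenable for continuous doses. The doses that a strategy prescribes are almost never observed, and the observational regressions can be altered at will there. For this reason they confine attention to discrete actions.

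There are two established ways round this difficulty. One is to assume regularity in the dose. Gill and Robins (2001) obtain identification from continuity; see also Chen (2026) on the measure-theoretic issues. Rates of estimation and learning have been derived under smoothness assumptions (Chen et al. 2016; Kallus and Zhou 2018; Haußmann et al. 2026). With $n$ stages and general dependence on the past, the kernel estimators of Kallus and Uehara (2020) evaluate a given strategy with error $N^{-2/(n+4)}$, and they use a Markov property to remove $n$ from the exponent. The other way is to change the target to a randomized or smoothed strategy (Díaz and van der Laan 2012; Krishnamurthy et al. 2020).

Here we keep non-randomized strategies, and let the responses be arbitrary measurable functions of the doses. We divide the specification of a strategy into a part $\theta$, which is fixed once for all patients and assumed generic, and a part $g$, which is optimized. Our condition is that strategies with different values of $\theta$ seldom prescribe nearly equal doses. This suffices to identify all the consequences simultaneously. It also allows $M$ choices of $g$ to be compared at a cost only logarithmic in $M$. The condition holds as soon as each dose depends, however slightly, on two new continuous measurements. One measurement is not enough, because of Besicovitch sets.

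The identification argument adapts the $L^2$ method of Kaufman (1968) and Córdoba (1977), and the name transversality is borrowed from that literature (Peres and Schlag 2000). For a single linear dose, the underlying facts about null sets are due to Besicovitch (1928), Marstrand (1979) and Falconer (1980). Our main contribution is the statistical theory, Theorems 5.3 and 6.3. We know of no earlier rate for learning a best non-randomized strategy without regularity in the dose.

We set out the problem in §2 and introduce transversality in §3. Identification is treated in §4, estimation in §5, and optimization in §6. Section 7 contains some closing remarks, and the Appendix proves the minimax lower bound.

## 2 A sequential decision problem

### 2.1 Notation and terminology

The variables $(L_1,A_1,\dots,L_n,A_n,Y)$ are observed in this order. Each action $A_i$ is a dose in $[0,1]$, and $Y=L_{n+1}\in[0,1]$ is a loss. For $i\le n$, $L_i$ takes values in a standard Borel space with a given reference probability $\mu_i$. We write $\bar l_i=(l_1,\dots,l_i)$ and $l=\bar l_n$, and similarly for doses.

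Put $\mu=\mu_1\otimes\dots\otimes\mu_n$, and let $\lambda$ be the product of $\mu$ with Lebesgue measure on $[0,1]^n$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\lambda)$, and $|\cdot|$ is the maximum norm of a vector. Positive constants $c,C$ may change from line to line.

All strategies are non-randomized. Earlier doses are then determined by earlier covariates, so a *strategy* is a Borel map $s:l\mapsto a\in[0,1]^n$ whose $i$th component depends only on $\bar l_i$. For a bounded or non-negative Borel function $u(l,a)$, define
$$s[u]:=\int u(l,s(l))\,\mu(dl).$$
We give the set of strategies the Borel structure of $L^1(\mu)$. By the monotone class theorem, $s\mapsto s[u]$ is Borel.

### 2.2 Simple stability

Let $P_o$ be the joint distribution in the observational regime, and $P_s$ that under strategy $s$. We assume the following throughout.

**Condition 2.1 (Simple stability).** For each $i\le n+1$, one Markov kernel $Q_i$ gives the distribution of $L_i$ given $(\bar L_{i-1},\bar A_{i-1})$ in all regimes. For $i\le n$ it has a Borel density $q_i(l_i\mid\bar l_{i-1},\bar a_{i-1})$ with respect to $\mu_i$.

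**Condition 2.2 (Continuous doses).** Under $P_o$, each $A_i$ has a conditional Lebesgue density $\pi_i(a_i\mid\bar l_i,\bar a_{i-1})>0$ on $[0,1]$.

Condition 2.1 asks for a version common to all regimes, as in Dawid and Didelez (2010). The weaker pairwise requirement of Dawid and Constantinou (2014) would be empty here for $i\ge2$. Indeed the event $\{A_1=s_1(L_1)\}$ has probability 1 under $P_s$ and 0 under $P_o$, so any two versions can be pasted together.

### 2.3 Consequence of a strategy

Let $m(l,a)$ be the mean of $Q_{n+1}$, and put $q=\prod_{i\le n}q_i$, $\pi=\prod_i\pi_i$ and $F=mq$. The *consequence* of $s$ is its expected loss,
$$V(s)=s[F].\tag{1}$$
*$G$-computation* evaluates this expectation after replacing each $Q_i$ by a version of the corresponding observational conditional distribution.

The distribution $P_o$ determines $F$ only up to $\lambda$-null sets, and the graph of $s$ is such a set. Thus no prespecified strategy has its consequence identified in every model. We ask instead how many strategies a single null set can spoil.

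## 3 Transversality

### 3.1 Families of strategies

A *family* is a Borel map $(\theta,g)\mapsto s_{\theta,g}$ on a product $\Theta\times\mathcal G$ of standard Borel spaces, together with a probability $\Pi$ on $\Theta$. We write $V(\theta,g)=V(s_{\theta,g})$. The role of $\Pi$ is to say which values of $\theta$ are typical. It does not randomize the treatment of individual patients.

**Condition 3.1 (Transversality).** There is a Borel function $\kappa:\Theta^2\to[0,\infty]$ with $E\kappa:=\iint\kappa\,d\Pi\,d\Pi<\infty$ such that, for all $\theta,\theta',g,g'$ and $0<h\le1$,
$$\mu\{l:|s_{\theta,g}(l)-s_{\theta',g'}(l)|\le h\}\le\kappa(\theta,\theta')\,h^n.\tag{2}$$

This involves none of the unknown distributions. Taking $h=1$ shows that $\kappa\ge1$. On the diagonal $\kappa$ is necessarily infinite, which reflects the failure of positivity.

### 3.2 Partially linear strategies

Our main example is as follows. Let $L_i=(X_i,Z_i)$, where $Z_i\in[0,1]^{d_i}$, and let $\mu_i$ be the product of a probability for $X_i$ with Lebesgue measure. Consider
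$$A_i=g_i(\bar L_{i-1},\bar A_{i-1},X_i)+b_i\cdot Z_i\qquad(i=1,\dots,n).\tag{3}$$
The *slope* $b_i$ lies in a compact box $B_i\subset\mathbb R^{d_i}$. The *offset* $g_i$ is a Borel function with values in a compact interval $J_i$. Both $B_i$ and $J_i$ have non-empty interior, and are such that all doses lie in $[0,1]$. If $d_i=0$ the linear term is absent. We take $\theta=b=(b_1,\dots,b_n)$, with $\Pi$ uniform on $\prod_iB_i$, and put
$$d:=\min_id_i.$$

The boxes may be as small as we please, and $X_i$ may include further continuous measurements. For fixed $b$, earlier doses can be eliminated from the offsets. So the family of all strategies (3) can be indexed by the offsets that depend on covariates only, which form a Polish space in the $L^1(\mu)$ metric.

The difference between the $i$th doses of two such strategies is $(b_i-b_i')\cdot z_i$ plus a function of $(\bar l_{i-1},x_i)$. Integrating out the stages in reverse order gives (2) with
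$$\kappa(b,b')=\prod_{i=1}^n\frac2{|b_i-b_i'|}.\tag{4}$$
Hence the family is transversal if $d\ge2$. In that case we also have
$$E\kappa^p\le C(2-p)^{-n}\qquad(1\le p<2).\tag{5}$$

### 3.3 Mixtures

A *selection* is a Borel map $S:\theta\mapsto(e(\theta),g(\theta))\in\{-1,1\}\times\mathcal G$. Although each strategy is singular, its mixture over any selection is not.

**Lemma 3.2.** *Assume transversality. For each selection $S$ there is $w_S\in L^2(\lambda)$, with $\|w_S\|^2\le E\kappa$, such that for all bounded Borel $u$,*
$$\int e(\theta)\,s_{\theta,g(\theta)}[u]\,\Pi(d\theta)=\langle w_S,u\rangle.\tag{6}$$
*Moreover, for every Borel $u$ with values in $[0,\infty]$,*
$$\int\sup_gs_{\theta,g}[u]\,\Pi(d\theta)\le(E\kappa)^{1/2}\|u\|.\tag{7}$$

*Proof.* Take nested partitions of $[0,1]^n$ into dyadic cubes of side $2^{-j}$. Let $v^j(\theta,g)$ be the function of $(l,a)$ that equals $2^{jn}$ when $a$ and $s_{\theta,g}(l)$ lie in the same cube, and 0 otherwise. By (2),
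$$0\le\langle v^j(\theta,g),v^j(\theta',g')\rangle\le\kappa(\theta,\theta').\tag{8}$$
Put $v_S^j(\theta)=e(\theta)v^j(\theta,g(\theta))$ and $w_S^j=\int v_S^j\,d\Pi$. Then $\|w_S^j\|^2\le E\kappa$.

The left side of (6) defines a finite signed measure. On the $\sigma$-field generated by $l$ and the level-$j$ cube containing $a$, this measure has density $w_S^j$. So $(w_S^j)_j$ is an $L^2$-bounded martingale, and converges in $L^2$ to some $w_S$. These $\sigma$-fields increase and generate the Borel sets, which gives (6).

For bounded $u$, the supremum in (7) is universally measurable, and is attained to within any $\varepsilon>0$ by a universally measurable $g(\theta)$ (Bertsekas and Shreve 1978, Propositions 7.47 and 7.50). We may make $g(\theta)$ Borel by changing it on a $\Pi$-null set. Now (7) follows from (6) and the Cauchy–Schwarz inequality. Monotone convergence extends it to unbounded $u$. ∎

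The proof does not use the time ordering, so it applies to any Borel maps $s_{\theta,g}$ that satisfy (2).

## 4 Identification

**Theorem 4.1.** *Assume transversality.*

1. *Let $D$ be a Borel set of histories $(l,a)$ with $P_o(D)=0$. For $\Pi$-almost every $\theta$, we have $P_{s_{\theta,g}}(D)=0$ for all $g\in\mathcal G$.*
2. *Fix any versions of the observational conditional distributions. For $\Pi$-almost every $\theta$, $G$-computation with these versions returns $V(\theta,g)$ for all $g\in\mathcal G$.*

*Proof.* Since $\pi>0$, the function $u=1_Dq$ vanishes $\lambda$-almost everywhere. Since $P_s(D)=s[u]$, part 1 follows from (7).

For part 2, let $D$ be the set of histories along which one of the chosen kernels differs from the corresponding $Q_i$. This set is Borel and $P_o$-null. If $P_s(D)=0$, induction on the stages shows that the chosen kernels, combined with $s$, generate $P_s$. ∎

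The exceptional set does not depend on $g$. So the optimal consequence $\inf_gV(\theta,g)$ is also computed correctly, even though the optimization is free to seek out null sets. The next example shows that this danger is real.

**Counter-example 4.2.** In (3), suppose $d_i=1$ for some $i$. There is a plane set of measure zero containing a whole line in every direction (a Besicovitch set; see Falconer 1985, Chapter 7). Let $D$ be a Borel null set in the $(z_i,a_i)$ plane containing all its rational vertical translates. For every $b_i$, the set $D$ contains the line $a_i=\alpha+b_iz_i$ for a dense set of $\alpha$. If instead $d_i=0$, let $D$ be the set of rational doses.

Take every $q_j$ and $\pi_j$ equal to 1, and $Y$ binary. The models $m=0$ and $m=1_D(z_i,a_i)$ have the same $P_o$. Yet for *every* $b$ there are constant offsets whose consequence is 0 in the first model and 1 in the second.

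The optimal strategy is not identified either. Let $\alpha_0$ and $b_0$ be the centres of $J_i$ and $B_i$, and put
$$m_\pm=\tfrac12\pm\tfrac12\,1_D(z_i,a_i)\operatorname{sign}(a_i-\alpha_0-b_0z_i).$$
These models also share their $P_o$. If $|b_i-b_0|$ is less than a quarter of the length of $J_i$, then $D$ contains permitted dose lines on each side of $a_i=\alpha_0+b_0z_i$. Hence
$$\inf_gV_+(b,g)=\inf_gV_-(b,g)=0,\qquad V_+(b,g)+V_-(b,g)=1\ \text{ for all }g,\tag{9}$$
and the infima are attained by constant offsets. ∎

**Corollary 4.3.** *For the family of all partially linear strategies, the conclusions of Theorem 4.1 hold in every model if and only if $d\ge2$.*

**Remark.** Under transversality, the densities $q_i$ need exist, or satisfy the bounds below, only at $P_o$-almost all histories. We may redefine the kernels at the remaining histories. By Theorem 4.1, applied to the modified model, this changes no consequence for almost every $\theta$. Apart from stability itself, our assumptions on the model therefore concern only $P_o$.

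## 5 Using observational data

We now observe $N$ independent patients from $P_o$.

**Condition 5.1.** For a given $K\ge1$, we have $q_i\le K$ and $\pi_i\ge1/K$ for all $i$. The densities $\pi_i$ are known.

Some knowledge of the assignment mechanism is needed for uniform consistency even with binary actions (Robins and Ritov 1997). Estimated densities are discussed at the end of this section.

Throughout this section the family is transversal and $\mathcal G$ has $M<\infty$ elements. Put $\Lambda=\log(2M)$. Fix a level $t\in(0,\infty)$, and define
$$\kappa_1=E(\kappa\,1_{\kappa>t}),\qquad\kappa_2=\{E(\kappa^2\,1_{\kappa\le t})\}^{1/2}.$$
Then $1\le E\kappa\le\kappa_1+\kappa_2$. Let $W=\{w_S:S\text{ a selection}\}$. By (6), for bounded Borel $u$,
$$\int\max_g|s_{\theta,g}[u]|\,\Pi(d\theta)=\sup_{w\in W}|\langle w,u\rangle|.\tag{10}$$

So we have to estimate $\langle w,F\rangle$ uniformly over $W$, and for this we need $W$ to be small. We cannot approximate $w_S$ by averaging a few strategies, since every such average is singular. Nevertheless a few values of $S$ nearly determine $w_S$. The proof combines the random-sample packing argument of Dudley (1978) with the sampling idea of Arora et al. (1999).

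**Lemma 5.2.** *Let $\varepsilon>0$ satisfy $\varepsilon^2\ge8\kappa_1$. If $\varepsilon^2\ge8\kappa_2$, every element of $W$ has norm at most $\varepsilon$. Otherwise $W$ contains an $\varepsilon$-net of cardinality at most $\exp(C\kappa_2^2\Lambda^2/\varepsilon^4)$, where $C$ is an absolute constant.*

*Proof.* The first assertion follows from $\|w\|^2\le\kappa_1+\kappa_2$.

For the second, take any finite set $\mathcal T$ of selections whose functions $w_S$ are pairwise more than $\varepsilon$ apart. Fix $j$ so large that the same is true of the $w_S^j$. For $S\in\mathcal T$ define
$$\phi_S(\theta,g;\theta')=1_{\kappa(\theta,\theta')\le t}\,\langle v^j(\theta,g),v_S^j(\theta')\rangle,\qquad\Phi_S(\theta,g)=\int\phi_S(\theta,g;\theta')\,\Pi(d\theta').$$
Expand $\|w_S^j-w_{S'}^j\|^2$ as an integral over $(\theta,\theta')$, and split it according to whether $\kappa>t$. Using (8) on the part where $\kappa>t$, we obtain
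$$\|w_S^j-w_{S'}^j\|^2\le4\kappa_1+2\int\max_g|\Phi_S(\theta,g)-\Phi_{S'}(\theta,g)|\,\Pi(d\theta).\tag{11}$$

Draw $\theta_1,\dots,\theta_k$ independently from $\Pi$, and put $\hat\Phi_S(\theta,g)=k^{-1}\sum_r\phi_S(\theta,g;\theta_r)$. For all $g$, $|\phi_S(\theta,g;\theta_r)|$ is at most $c_r:=\kappa(\theta,\theta_r)1_{\kappa(\theta,\theta_r)\le t}$. Symmetrization and the maximal inequality for $M$ Rademacher sums give, for each $\theta$,
$$\mathbb E\max_g|\hat\Phi_S-\Phi_S|\le\frac{2\sqrt{2\Lambda}}k\,\mathbb E\Big(\sum_rc_r^2\Big)^{1/2}.$$
By Jensen's inequality,
$$\mathbb E\int\max_g|\hat\Phi_S-\Phi_S|\,d\Pi\le2\kappa_2\sqrt{2\Lambda/k}.$$
Call $S$ *good* if this integral is at most $4\kappa_2\sqrt{2\Lambda/k}$. Each $S$ is good with probability at least $1/2$. So we may fix a sample for which at least half of $\mathcal T$ is good.

Now $\hat\Phi_S$ depends on $S$ only through $S(\theta_1),\dots,S(\theta_k)$. If two good selections agree at these points, (11) gives
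$$\|w_S^j-w_{S'}^j\|^2\le4\kappa_1+16\kappa_2\sqrt{2\Lambda/k}.$$
For $k=\lceil2048\,\kappa_2^2\Lambda/\varepsilon^4\rceil$ this is at most $\varepsilon^2$, so the two selections are the same member of $\mathcal T$. Hence $|\mathcal T|\le2(2M)^k$. Since $\varepsilon^2<8\kappa_2$, the rounding and the factor 2 can be absorbed in $C$. A maximal separated subset of $W$ is the required net. ∎

**Theorem 5.3.** *Assume transversality and Condition 5.1, and let $|\mathcal G|=M$. For each $t$ there is an estimator $\hat V$ such that, in every model,*
$$\mathbb E\int\max_{g\in\mathcal G}|\hat V(\theta,g)-V(\theta,g)|\,\Pi(d\theta)\le CK^n\left(\kappa_1+\frac{\kappa_2\log(2M)}{\sqrt N}\right)^{1/2},\tag{12}$$
*where $C$ is an absolute constant.*

For a given $\kappa$, transversality alone thus gives uniform consistency whenever $\log M=o(\sqrt N)$, on letting $t$ grow slowly. If $E\kappa^2<\infty$, the error is $O(\Lambda^{1/2}N^{-1/4})$.

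*Proof.* We use a minimum-distance estimator (Yatracos 1985), built by chaining robust estimates of means (compare Bartl and Mendelson 2025).

*One functional.* For $u\in L^2(\lambda)$, the variable $Yu(L,A)/\pi(L,A)$ has mean $\langle u,F\rangle$ under $P_o$, and second moment at most $K^{2n}\|u\|^2$. So for each $x\ge1$ there is an estimate of $\langle u,F\rangle$ whose error is at most
$$CK^n\|u\|\sqrt{x/N}\tag{13}$$
with probability at least $1-e^{-x}$. For $x\le N/16$ use the median of means (Lugosi and Mendelson 2019), and for larger $x$ use 0.

*Chaining.* Put $\rho^2=8\kappa_1+\kappa_2\Lambda/\sqrt N$ and $\varepsilon_j=2^j\rho$. Since $\kappa_1+\kappa_2\ge1$, we have $\rho\ge cN^{-1/4}$. Let $J\ge0$ be the first index with $\varepsilon_J^2\ge8\kappa_2$, and set $W_J=\{0\}$. For $j<J$, Lemma 5.2 supplies an $\varepsilon_j$-net $W_j\subset W$ with
$$\log|W_j|\le CN16^{-j}.$$
Assign to each $w\in W_j$ a parent $w'\in W_{j+1}$ with $\|w-w'\|\le\varepsilon_{j+1}$. Estimate each $\langle w-w',F\rangle$ as above, with $x=C'N8^{-j}$ for a large absolute constant $C'$.

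For $j<J$ we have $4^j<8\kappa_2/\rho^2\le12\sqrt N$, so $N8^{-j}\ge N^{1/4}/42$. The probability that any of the bounds (13) fails is therefore at most
$$\sum_{j<J}\exp(-N8^{-j})\le CN^{-1/4}\le C\rho.$$
For $w\in W_0$, let $T(w)$ be the sum of the estimates along the chain of parents from $w$ to 0. When no bound fails,
$$\max_{w\in W_0}|T(w)-\langle w,F\rangle|\le CK^n\sum_{j\ge0}2^{j+1}\rho\,8^{-j/2}\le CK^n\rho.$$

*The estimator.* Fix a sequence of Borel functions that is $L^2$-dense among the functions with values in $[0,K^n]$. Let $\hat F$ be the first member that minimizes $\max_{w\in W_0}|T(w)-\langle w,\hat F\rangle|$ to within $\rho$, and put $\hat V(\theta,g)=s_{\theta,g}[\hat F]$.

Since $0\le F\le K^n$, when no bound fails we have $|\langle w,\hat F-F\rangle|\le CK^n\rho$ on $W_0$. This extends to $W$, because every element of $W$ is within $\rho$ of $W_0$ and $\|\hat F-F\|\le K^n$. By (1) and (10), the integral in (12) is then at most $CK^n\rho$. In any event it is at most $K^n$, and the result follows. ∎

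**Remarks.**

1. Smoothing over nearby doses would not give this result. In (3) take $n=2$, $q=1$ and $m=\frac12+\frac12a_2\cos(ka_1)$, with $k=N^2$. Use offsets $g_1=\alpha$ and $g_2=c+c'\cos\{k(\alpha+\beta\cdot z_1)\}$, where $\beta$ runs over a grid of spacing $k^{-2}$ in $B_1$. Then $\log M=O(\log N)$. For every $b_1\ne0$, some offset has consequence tending to $\frac12+c'/4$. Averaging the first dose over any window of width at least $1/N$ changes this limit to $\frac12$.

2. Suppose that $\pi_i\le K$, and that we use estimates $\tilde\pi_i\ge1/K$ obtained from separate data. The proof applies with $F$ replaced by $\tilde F=F\pi/\tilde\pi$ and $K^n$ by $K^{3n}$. By (7), the additional error is at most $(E\kappa)^{1/2}\|\tilde F-F\|$. For fixed $\kappa$, $K$ and $n$, an $L^2$ error of order $N^{-1/4}$ in $\pi/\tilde\pi$ therefore leaves the rate unchanged.

## 6 Optimal strategies

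We return to the strategies (3), and now allow infinitely many offsets.

**Condition 6.1 (Parametric offsets).** We have $\mathcal G=\prod_i\mathcal G_i$, where each $\mathcal G_i$ is compact in the supremum norm and contains the constants in $J_i$. For some $v$ and all $0<\varepsilon\le1/2$, each $\mathcal G_i$ contains an $\varepsilon$-net with at most $\varepsilon^{-v}$ elements.

This allows, for example, linear combinations with bounded coefficients of finitely many bounded measurable features of the entire history.

A *learner* is a measurable rule that chooses $\hat g\in\mathcal G$ from the data and the slope $b$. Its *regret* is
$$\mathbb E\int\Big\{V(b,\hat g)-\inf_{g\in\mathcal G}V(b,g)\Big\}\,\Pi(db).\tag{14}$$
Let $R_N$ be the infimum over learners of the supremum of (14) over all models satisfying Conditions 2.1, 2.2 and 5.1. From now on, constants may depend on $n$, $K$, $v$ and the sets $B_i$ and $J_i$.

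To reduce $\mathcal G$ to a finite class we need the following lemma, whose Fourier argument is that of Falconer (1980).

**Lemma 6.2.** *Let $d\ge2$ and assume Condition 5.1. Fix a stage $i$ and offsets $g_{i+1},\dots,g_n$. There is a Borel function $\omega(b_i,\dots,b_n;\bar l_{i-1},\bar a_{i-1},x_i)$ with values in $[0,\infty]$, having $L^2$ norm at most $C$ under the product of the reference measures, with the following property. For all $b$ and all $g_1,\dots,g_{i-1}$, replacing an offset $g_i$ by $g_i'$ changes $V(b,g)$ by at most*
$$\int\omega\,|g_i-g_i'|^{1/4}\,d\mu,\tag{15}$$
*where $\bar a_{i-1}$ is given by the first $i-1$ dose rules.*

*Proof.* Substitute the later dose rules in $F$ and integrate out $l_{i+1},\dots,l_n$. This gives a Borel function $u(y;z,a)\in[0,K^n]$, where $(z,a)=(z_i,a_i)$ and
$$y=(b_{i+1},\dots,b_n,\bar l_{i-1},\bar a_{i-1},x_i).$$
Extend $u$ by zero for $a\notin[0,1]$, and put
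$$U(y;\alpha,b_i)=\int_{[0,1]^{d_i}}u(y;z,\alpha+b_i\cdot z)\,dz.$$
Then $V(b,g)=\int U(y;g_i,b_i)\,d\mu$. We now fix $y$ and drop it from the notation.

Approximate $u$ in $L^2([0,1]^{d_i+1})$ by continuous functions. Apply (7) to the absolute errors, using the one-stage family with constant offsets. For almost every $b_i$, this exhibits $U(\cdot,b_i)$ as a uniform limit on $J_i$ of a subsequence of continuous functions. So it is continuous on $J_i$.

Taking Fourier transforms in $\alpha$ and $a$ gives
$$\hat U(\xi,b_i)=\int\hat u(z,\xi)\,e^{2\pi\mathrm i\xi\,b_i\cdot z}\,dz.$$
By Plancherel's theorem in $z$, the integral of $|\hat U(\xi,b_i)|^2$ over $b_i\in\mathbb R^{d_i}$ is $|\xi|^{-d_i}\int|\hat u(z,\xi)|^2dz$. Use this for $|\xi|\ge1$, and the Cauchy–Schwarz inequality for $|\xi|<1$. We find that
$$\Gamma(b_i)^2:=\int(1+|\xi|)^{d_i}|\hat U(\xi,b_i)|^2\,d\xi\quad\text{has average at most }C\text{ over }B_i.\tag{16}$$

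For almost every $b_i$, therefore, $\hat U$ is integrable. By continuity, the inversion formula then holds at *every* $\alpha\in J_i$. Since $\int|\xi|^{1/2}(1+|\xi|)^{-d_i}d\xi<\infty$, the Cauchy–Schwarz inequality yields
$$|U(\alpha,b_i)-U(\alpha',b_i)|\le C\,\Gamma(b_i)\,|\alpha-\alpha'|^{1/4}\qquad(\alpha,\alpha'\in J_i).$$

The $\frac14$-Hölder seminorm of $U(y;\cdot,b_i)$ on $J_i$ is a universally measurable function of $(y,b_i)$. We have shown that its $L^2$ norm is at most $C$. Let $\omega$ be a Borel function that dominates it everywhere and equals it almost everywhere. ∎

For such an $\omega$ and $r\ge0$, put
$$\Omega_r(b)=\sup_{g_1,\dots,g_{i-1}}\int\omega\,1_{\omega>r}\,d\mu,$$
the supremum being over all Borel offsets. Holding $b_i,\dots,b_n$ fixed, apply (7) to the first $i-1$ dose rules (or the Cauchy–Schwarz inequality if $i=1$). Integrating over $b_i,\dots,b_n$ then gives
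$$\int\Omega_r\,d\Pi\le C\,\|\omega1_{\omega>r}\|_{L^2}.\tag{17}$$

**Theorem 6.3.** *Under Condition 6.1, the following hold for all large $N$.*

1. *If $d\le1$, then $R_N\ge c$.*
2. *If $d\ge2$, then*
$$\frac{c\,N^{-(d-1)/(2d)}}{\log N}\le R_N\le C\,N^{-1/4}(\log N)^{(n+2)/4}.$$
*In particular, if $d=2$ then $R_N=N^{-1/4+o(1)}$ for every fixed $n$.*
3. *If $d\ge2$ and $n=1$, then $R_N\le C(\log N/N)^{(d-1)/(2d)}$.*

*Proof.* Part 1 follows from (9). The two models there give the same distribution of the data, and their regrets sum to 1 on a set of slopes of positive probability. The lower bound in part 2 is proved in the Appendix.

For the upper bounds, choose finite sets $\mathcal G_i'\subset\mathcal G_i$ in the order $i=n,\dots,1$. Put $M_i=\prod_{j>i}|\mathcal G_j'|$, and let $\mathcal G_i'$ be a net of radius $(NM_i)^{-4}$. Then $\log|\mathcal G_i'|\le4v\log(NM_i)$. Hence $\mathcal G'=\prod_i\mathcal G_i'$ satisfies $\log|\mathcal G'|\le C\log N$.

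Given $g\in\mathcal G$, replace $g_n,g_{n-1},\dots,g_1$ in turn by nearest net points. At step $i$ the later offsets take one of $M_i$ values. By (15), the consequence changes by at most $(NM_i)^{-1}$ times the sum of the corresponding $M_i$ functions $\Omega_0(b)$. This bound does not involve $g$, and by (17) its average is at most $C/N$. Thus
$$\int\Big\{\min_{\mathcal G'}V(b,g)-\inf_{\mathcal G}V(b,g)\Big\}\,\Pi(db)\le C/N.\tag{18}$$

Apply Theorem 5.3 to $\mathcal G'$, with $\kappa$ as in (4) and $t=N$. Taking $p=2-1/\log N$ in (5) gives
$$\kappa_1\le N^{1-p}E\kappa^p\le C(\log N)^n/N,\qquad\kappa_2^2\le N^{2-p}E\kappa^p\le C(\log N)^n.$$
Let $\hat g$ minimize $\hat V(b,\cdot)$ over $\mathcal G'$. Its regret is at most twice the bound (12), plus (18). This proves the upper bound in part 2.

For part 3, let $k_T(x)=\sin(2\pi Tx)/(\pi x)$. Take $\hat V(b,g)$ to be the sample mean of
$$Y\,k_T\{g(X_1)+b\cdot Z_1-A_1\}/\pi_1(A_1\mid L_1).$$
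Its expectation is obtained by restricting the inversion formula for $U$ to $|\xi|\le T$. By (16) and the Cauchy–Schwarz inequality, the maximum over $g$ of the absolute bias has average at most $CT^{-(d-1)/2}$.

The summands are bounded by $CT$ and have variance at most $CT$. By Bernstein's inequality, the expected maximum deviation from the mean over $\mathcal G'$ is at most $C\{(T\log N/N)^{1/2}+T\log N/N\}$. Choose $T=(N/\log N)^{1/d}$, and conclude as before. ∎

If we give up the rate, no restriction on the offsets is needed.

**Corollary 6.4.** *Let $\mathcal G$ consist of all Borel offsets. There is a sequence of learners whose regret tends to zero in every model satisfying Conditions 2.1, 2.2 and 5.1 if and only if $d\ge2$.*

*Proof.* Necessity follows from (9). For sufficiency, let $\mathcal D_i$ be a countable $L^1(\mu)$-dense set of stage-$i$ offsets depending only on covariates, and put $\mathcal D=\prod_i\mathcal D_i$.

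By (17) and monotonicity in $r$, for almost every $b$ we have $\Omega_r(b)\to0$ as $r\to\infty$. This holds simultaneously for all stages and all later offsets taken from $\mathcal D$. Fix such a $b$ and any $g$, written as a function of the covariates. The bound (15) is at most
$$r\int|g_i-g_i'|^{1/4}\,d\mu+\Omega_r(b).$$
So we can replace $g_n,\dots,g_1$ in turn by members of $\mathcal D_n,\dots,\mathcal D_1$, changing the consequence as little as we wish. Hence $\inf_{\mathcal D}V(b,\cdot)=\inf_{\mathcal G}V(b,\cdot)$.

Now apply Theorem 5.3, with $t=N$, to the first $N$ members of $\mathcal D$, and minimize $\hat V$ over them. The estimation error tends to zero as above. The approximation error tends to zero by dominated convergence. ∎

## 7 Conclusion

Positivity asks that each strategy should overlap with the observational regime. Transversality asks that different strategies should not overlap too much with each other. We have shown that this second requirement supports identification, estimation and optimization with continuous actions, however irregular the response to the dose. For partially linear strategies, two new continuous measurements at each stage are necessary and sufficient.

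The guarantees concern a generic $\theta$, and §2.3 shows that this qualification cannot be removed. They apply, for instance, if the slopes are drawn once at random when the protocol is written. The constants grow with the number of stages and as the boxes $B_i$ shrink, and the measurements $Z_i$ must be continuous rather than rounded.

Two questions remain open. The estimator of Theorem 5.3 is not computationally efficient, and we do not know whether an efficient one exists. Also, although Theorem 6.3 determines the minimax exponent when $d\le2$ or $n=1$, in the other cases it only places the exponent between $1/4$ and $(d-1)/(2d)$.

## Appendix: The lower bound

We prove the lower bound in Theorem 6.3(2). Choose a stage $i$ with $d_i=d$. Take every $q_j$ and $\pi_j$ equal to 1, and let $Y$ be binary with a mean that depends only on $(z,a)=(z_i,a_i)$. Put
$$h=N^{-1/d},\qquad\eta=h^{(d-1)/2}/\log N.$$

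*The models.* Let $\chi$ be a smooth probability density with compact support in $(1/2,1)^d$. Let $\psi$ be a real odd Schwartz function with maximum 1, whose Fourier transform is supported in $1\le|\xi|\le2$. Let $\alpha_0$ be the centre of $J_i$. For a constant $H\ge1$ chosen below, let $(\beta_j)$ be the points of $Hh\mathbb Z^d\cap B_i$ at distance at least $h$ from the boundary of $B_i$. For signs $\tau=(\tau_j)$, define
$$m_\tau(z,a)=\frac12+\eta\,\chi(z)\sum_j\tau_j\,\psi\Big(\frac{a-\alpha_0-\beta_j\cdot z}h\Big).$$
Call $\tau$ *admissible* if $1/4\le m_\tau\le3/4$ on $[0,1]^{d+1}$.

For $z$ in the support of $\chi$, the arguments of $\psi$ along a grid line parallel to the first axis form an arithmetic progression with step at least $1/2$. There are at most $Ch^{-(d-1)}$ such lines, so $\sum_j\psi^2\le Ch^{-(d-1)}$. For uniform random signs, Hoeffding's inequality gives
$$\Pr\{|m_\tau(z,a)-\tfrac12|>\tfrac18\}\le2\exp(-c\log^2N).$$
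The gradient of $m_\tau$ is at most $Ch^{-d-1}\le CN^2$. A union bound over a net of polynomial size shows that $\tau$ is admissible with probability tending to 1.

Suppose two admissible sign vectors differ in one coordinate. The Kullback–Leibler divergence between the corresponding distributions of the data is at most $CN\eta^2h=C/\log^2N$. For large $N$, their total variation distance is therefore at most $1/2$.

*The consequences.* With constant offset $\alpha$ at stage $i$, the consequence is
$$\frac12+\eta\sum_j\tau_j\,G\Big(\frac{\alpha-\alpha_0}h,\frac{b_i-\beta_j}h\Big),$$
where
$$G(x,y)=\int\chi(z)\psi(x+y\cdot z)\,dz=\int\hat\psi(\xi)\,e^{2\pi\mathrm i\xi x}\,\hat\chi(-\xi y)\,d\xi.$$
The first expression gives $|G(x,y)-\psi(x)|\le C|y|$. The second gives $|G(x,y)|\le C(1+|y|)^{-d-1}$. Both bounds are uniform in $x$.

We can therefore choose $c_0<1/2$ small and $H$ large so that, whenever $|b_i-\beta_j|\le c_0h$, the consequence is within $\eta/4$ of
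$$\tfrac12+\eta\,\tau_j\,\psi\{(\alpha-\alpha_0)/h\}$$
for all $\alpha$ and $\tau$. The slopes that lie this close to some $\beta_j$ have probability at least $c$. Fix such a $b$, with its index $j$.

Under any $g$, the value of the $i$th offset is independent of $Z_i$, and its distribution does not involve $\tau$. Hence
$$|V_\tau(b,g)-\tfrac12-\eta\,\tau_j\Psi(g)|\le\eta/4,$$
where $\Psi(g)\in[-1,1]$ does not depend on $\tau$. For large $N$, constant offsets achieve both $\Psi=1$ and $\Psi=-1$. So
$$V_\tau(b,g)-\inf_{g'\in\mathcal G}V_\tau(b,g')\ge\eta\{\tau_j\Psi(g)+\tfrac12\}.$$

Consider two admissible sign vectors that differ only in coordinate $j$. For every $g$, the two regrets at $b$ are non-negative and sum to at least $\eta$. By the total variation bound, the two expected regrets of any learner sum to at least $\eta/2$.

For large $N$, at least half of all sign vectors belong to such a pair. Averaging over $\tau$ and then over $b$ shows that some admissible model has regret at least $c\eta$. Since $\eta=N^{-(d-1)/(2d)}/\log N$, this is the required bound. ∎
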